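\documentclass[final]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{def1}{Definition}
\newcommand{\nw}[1]{\Vert #1\Vert_{\mathrm{w}}}
\newcommand{\ns}[1]{\Vert #1\Vert_{\mathrm{s}}}
\newcommand{\nt}[1]{\Vert #1\Vert_{\mathbb{T}}}
\newcommand{\nin}[1]{\Vert #1\Vert_{\infty}}
\newcommand{\eu}{\mathrm{e}}

\title{Filter Memory in Binary Super-resolution:\\ Optimal Noise Margins and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Binary spikes can be recovered from the $D$-fold downsampled output of a first order autoregressive (AR(1)) filter, but the tolerable noise decays exponentially with $D$. This paper asks whether a filter with more memory can do better. We measure a filter by its noise margin, the smallest separation between the samples of two spike trains relative to the peak response to one spike. We show that the best margin among stable filters of order $r$ is $\min\{1,\sqrt r\,2^{-D}\}$, up to a factor polynomial in $D$. The upper bound covers all rational filters, however slowly they decay, and a finite impulse response filter attains it. Robustness therefore depends on the order of the filter, and infinite memory adds essentially nothing. Unimodal kernels of any order improve on the best AR(1) filter by at most a factor $3\sqrt D$. Our filter comes with a decoder that uses only convolutions and rounding, needs $O(D^3)$ operations per sample, and recovers every spike train under adversarial noise. Once the order exceeds $4^D$ by a polynomial factor, noise of almost half the peak response can be tolerated. This is the most that is possible even without downsampling.
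\end{abstract}
\begin{IEEEkeywords}
Binary super-resolution, filter design, adversarial noise, coin weighing, decision feedback, flat polynomials
\end{IEEEkeywords}

\section{Introduction}
In neural spike deconvolution and in undersampled communication receivers, events on a fine grid are observed through a filter whose output is sampled on a coarse grid. Let $x[i]\in\{0,1\}$ be the spikes, $h$ the impulse response and $D\geq 2$ the undersampling factor. The measurements are
\begin{equation}
z[n]=y[n]+w[n],\qquad y[n]=\sum_{i\geq 0}h[i]\,x[nD-i], \label{eqn:model}
\end{equation}
where $w$ is noise. Each sample has to account for $D$ new unknowns, and no sparsity is assumed.

Sarangi, Hattori, Komiyama and Pal \cite{sarangi2023} studied \eqref{eqn:model} for the AR(1) filter $h[i]=\alpha^i$. They proved that $x$ is identifiable for almost every $\alpha$ and every $D$, and they decode it by searching a sorted table of $2^D$ values. Their decoder tolerates adversarial noise proportional to the smallest gap $\Delta\theta_{\min}(\alpha,D)$ in that table, which is exponentially small in $D$. They also point out that a finite impulse response (FIR) filter fails once $D$ exceeds its length. They credit infinite memory with removing this limit, and propose higher order AR filters for future study.

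That comparison of filters is noiseless. This paper considers its counterpart in noise: \emph{can the memory of a filter make binary super-resolution robust, and how much memory does it take?}

\subsection{Related Works}
For AR(1) filters, $\Delta\theta_{\min}$ equals $\alpha^{D-1}$ when $\alpha\leq1/2$ \cite{sarangi2023}. For larger $\alpha$ it is the smallest spacing of a finite Bernoulli convolution \cite{benjamini2009}. FIR filters for noiseless binary recovery were studied in \cite{sarangi2021}. Downsampled random filters are stable on sparse signals \cite{tropp2006,krahmer2014}, but those guarantees need more samples than spikes. We are not aware of an earlier filter whose worst-case noise tolerance exceeds $2^{-D}$ by more than a polynomial factor, or of a bound in terms of the filter order.

Without time invariance, the problem is related to coin weighing. A $0/1$ matrix that identifies all binary vectors of length $L$ needs about $2L/\log_2L$ rows \cite{erdos1963}, and this many suffice \cite{lindstrom1964,cantor1966}. Compression by $D$ thus requires $L\approx4^D$. The closest work to ours is by Li and Wang \cite{li2021}, who study partial recovery from adversarially perturbed weighings. They stack a Hadamard-based matrix, which separates distant inputs, on a second matrix, which separates nearby inputs. We use the same division of labor. A single filter cannot stack two designs, however. Their outputs add, and each disturbs the other.

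Our decoder also draws on cascades of error-reducing codes \cite{spielman1996} and on successive decoding with geometrically allocated power \cite{joseph2014}. Its moving decoding front resembles that of spatially coupled compressed sensing \cite{donoho2013}, where the signals are random and the matrix entries independent. As tools, we use flat Littlewood polynomials \cite{balister2020} and the chaining method of \cite{rudelson2008,krahmer2014}.

\subsection{Our Contributions}
Let $\Delta^\star(r,D)$ be the best noise margin (Definition~\ref{def:margin}) among stable filters of order at most $r$. Our main result (Corollary~\ref{cor:main}) is that for all $r\geq1$ and $D\geq2$,
\begin{equation}
cD^{-6}\leq\frac{\Delta^\star(r,D)}{\min\{1,\sqrt r\,2^{-D}\}}\leq 6\sqrt D, \label{eqn:main}
\end{equation}
where $c>0$ is an absolute constant. In other words, each additional grid point per sample costs a factor of two in noise or a factor of four in filter order.

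The upper bound (Theorem~\ref{thm:upper}) is uniform in the pole locations, so it covers all AR($r$) filters. The lower bound (Theorem~\ref{thm:lower}) is attained by an FIR filter with a fast decoder that needs no table. Finally, we show that order $4^DD^{O(1)}$ gives margin at least $1-1/D$ (Theorem~\ref{thm:free}), whereas no filter has margin above $1$, even for $D=1$.

\section{Fundamental Noise Margin of Binary Super-resolution}
Sequences are real and indexed by $\mathbb Z$. We write $\star$ for convolution, $\delta$ for the unit impulse, $\check a[n]=a[-n]$, and
\[
a(\zeta)=\sum_na[n]\zeta^n,\qquad \nt a=\max_{|\zeta|=1}|a(\zeta)|.
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

Filters are nonzero, causal and absolutely summable. A filter has \emph{order at most $r$} if $h(\zeta)$ is a ratio of polynomials of degree at most $r$ whose denominator has no zeros in $|\zeta|\leq1$. This includes stable AR($r$) filters and FIR filters with $r+1$ taps. For $0\leq d<D$, define the polyphase components
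\[
h_d[n]=h[nD+d],\qquad x_d[n]=x[nD-d].
\]
Then $y=\sum_dh_d\star x_d$. We call $\{x_d[n]\}_{d=0}^{D-1}$ the $n^{\text{th}}$ frame. The system is initially at rest, so that $x_d[n]=w[n]=0$ for $n<0$.

\begin{def1}[Noise margin]\label{def:margin}
The noise margin of $h$ is
\[
\Delta(h,D)=\inf\ \nin{y-y'}/\nin h,
\]
where $y,y'$ are the noiseless samples of two distinct spike trains, each with finitely many spikes.
\end{def1}

All such trains are identifiable from $z$ when $\nin w<\frac12\Delta\nin h$. Conversely, if some decoder is exact whenever $\nin w\leq\eta\nin h$, then $\Delta\geq2\eta$, as one sees by presenting it with $(y+y')/2$. Comparing one spike with none shows that $\Delta\leq1$.

For the AR(1) filter, $\Delta(h,D)=\Delta\theta_{\min}(\alpha,D)$. Indeed, the first frame in which two trains differ separates their samples by at least this amount, and a difference confined to one frame decays afterwards. In particular, $\alpha=1/2$ gives $\Delta=2^{1-D}$.

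\subsection{Role of Memory in Noise: Order vs. Duration}
A filter of low order can have an arbitrarily long response, so that each spike affects arbitrarily many samples. The next theorem shows that duration alone is of no use. Let
\[
V(h)=\sum_i|h[i]-h[i-1]|\,/\,\nin h
\]
be the normalized variation of the response.

\begin{thm}\label{thm:upper}
Let $D\geq2$. Every filter satisfies
\[
\Delta(h,D)\leq4\sqrt{D\,V(h)}\;2^{-D}.
\]
If $h$ has order at most $r$, where $r\geq1$, then also
\[
\Delta(h,D)\leq4\sqrt{D(r+1)}\;2^{-D}.
\]
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

A non-negative response that rises and then decays has $V(h)=2$. This includes every AR($r$) filter with poles in $(0,1)$, since a convolution of geometric sequences is log-concave. It includes in particular the usual rise-and-decay model of a calcium transient. No such kernel improves on $\alpha=1/2$ by more than a factor $3\sqrt D$. A robust filter must have high order and must oscillate.

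\subsection{Cost of Time Invariance: Two Natural Designs Fail}
One might try a filter with $0/1$ or $\pm1$ taps, as in coin weighing. One might also spread a short filter by a long sequence $f$, as in pulse compression. Neither approach works.

\begin{lem}\label{lem:fail}
Let $D\geq2$.
\begin{enumerate}
\item[(i)] If all taps of $h$ lie in $\{0,\pm1\}$, then $\Delta(h,D)=0$.
\item[(ii)] If $h_d=b_df$ for scalars $b_d$ and a sequence $f$, then $\Delta(h,D)\leq D/(2^D-1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Any finitely supported sequences $e_d$ with entries in $\{0,\pm1\}$ form the difference of two spike trains.

(i) The filter is FIR because it is summable. If $h_0=0$, take $e_0=\delta$. Otherwise take $e_0=h_1$ and $e_1=-h_0$. Set the other $e_d$ to zero. In both cases $\sum_dh_d\star e_d=0$.

(ii) The $2^D$ subset sums of the $b_d$ lie in an interval of length $D\max_d|b_d|$. Place the two subsets with the closest sums in a single frame.
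\end{proof}

Pulse compression averages out random noise, but an adversary can still imitate the response to one spike. The adversary cannot do this in many frames at once, and our construction starts from that fact.

\section{Efficient Binary Super-resolution by Successive Error Reduction}
From now on $D\geq D_0$, a sufficiently large absolute constant. Fix an integer $N$ with $3\leq N\leq8^D$. A \emph{window} is a set of $N$ consecutive integers. For an integer $1\leq S\leq N$, define
\[
\nw u=\sup_I\Vert u\Vert_{\ell_2(I)},\qquad
\ns u=\sup_I\sup_{J\subset I,\,|J|\leq S}\Vert u\Vert_{\ell_2(J)},
\]
where $I$ ranges over windows. A sequence is \emph{locally $S$-sparse} if it has at most $S$ nonzero entries in each window. The noise has \emph{level $\nu$} if $\nw w\leq\nu\sqrt N$. This holds in particular when $\nin w\leq\nu$.

\subsection{Construction of the Filter}
By \cite[Theorem 1.1]{balister2020}, there are absolute constants $0<c_0<C_0$ and, for each $N\geq3$, a sequence $f$ with entries $\pm1$ on $\{0,\dots,N-1\}$ and zero elsewhere, such that
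\begin{equation}
c_0\sqrt N\leq|f(\zeta)|\leq C_0\sqrt N\quad\text{for }|\zeta|=1. \label{eqn:flat}
\end{equation}
For $1\leq t\leq T$ and $0\leq d<D$, let the \emph{signature} $g_{t,d}$ be supported on $\{2tN,\dots,2tN+N-1\}$. The entries of all signatures are independent and uniform on $\{\pm N^{-1/2}\}$. The following lemma says that the signatures act on sparse sequences like an almost orthonormal system.

\begin{lem}\label{lem:sig}
There is an absolute constant $C_1\geq1$ such that, for any $T\leq D$ and $S\leq N$, the following hold with probability at least $1/2$.
\begin{enumerate}
\item[(i)] For all $t,d$, both $\nt{g_{t,d}}$ and $\nin{f\star g_{t,d}}$ are at most $C_1\sqrt D$.
\item[(ii)] Let $a$ be any of $g_{t,d}$, $\check g_{t,d}$, $\check g_{t,d}\star g_{t,d}-\delta$, or $\check g_{t,d}\star g_{t',d'}$ with $(t',d')\neq(t,d)$. Then every locally $S$-sparse $u$ satisfies
\[
\ns{a\star u}\leq\mu\nw u,\qquad\mu:=C_1D^{5/2}\sqrt{S/N}.
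\]
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

Choose the integers $T$ and $S$ by
\begin{equation}
\frac{2^D}{8C_1\sqrt D}<2^T\leq\frac{2^D}{4C_1\sqrt D},\quad
S=\Big\lfloor\frac N{144C_1^2D^9}\Big\rfloor. \label{eqn:TS}
\end{equation}
Then $1\leq T<D$ and $\mu\leq1/(12D^2)$. We only use values of $N$ for which $S\geq1$. Fix signatures that satisfy (i) and (ii), and define the filter by
\begin{equation}
h_d=f\star k_d,\qquad k_d=2^{D-1-d}\,\delta+\sum_{t=1}^T2^tg_{t,d}. \label{eqn:filter}
\end{equation}
The first term of $k_d$ is, up to scale, one frame of the AR(1) response with $\alpha=1/2$. It is followed by $T$ echoes, each twice as strong as the last. Each $h_d$ is supported in $[0,2DN)$, so $h$ has order less than $2D^2N$. By Lemma~\ref{lem:sig}(i) and \eqref{eqn:TS},
\begin{equation}
\nin h\leq2^{D-1}+2^{T+1}C_1\sqrt D\leq2^D. \label{eqn:peak}
\end{equation}

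\subsection{Equalization}
The decoder first removes the common factor $f$. By \eqref{eqn:flat}, this reduces the noise energy in each window by a factor of order $N$.

\begin{lem}\label{lem:eq}
There is a sequence $f^\dagger$, supported in $[-CDN,CDN]$, with the following property. For every spike train and all noise of level $\nu\geq1$,
\[
\tilde z:=f^\dagger\star z=\sum_dk_d\star x_d+\tilde w,
\]
where $\nw{\tilde w}$ and all the norms $\nw{\check g_{t,d}\star\tilde w}$ are at most $\sigma:=C_2\sqrt D\,\nu$.
\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Decoding by Correlation and Rounding}
Algorithm~\ref{alg:dec} forms $T+1$ successive estimates $\hat x_{0,d},\dots,\hat x_{T,d}$ of each $x_d$. The first is obtained by rounding, and it has $O(\sigma^2)$ errors per window. When echo $t$ arrives, the estimate $\hat x_{t-1,d}$ is used to cancel it. Only the errors leave a trace in the residual, and correlation with $g_{t,d}$ locates most of them. The bound on the number of errors falls by a factor of four at each stage, while the energy of the echo grows by the same factor. Hence the uncancelled part of every echo stays on the scale of $\sigma$.

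We write $I_j=\{jN,\dots,jN+N-1\}$. All estimates are zero at negative times, and ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{Successive Error Reduction}\label{alg:dec}
\begin{algorithmic}[1]
\State \textbf{Input:} Equalized samples $\tilde z$, signatures $g_{t,d}$
\State \textbf{Output:} Spike estimates $\hat x_{T,d}$, $0\leq d<D$
\For{$j=0,1,2,\dots$}
 \For{$n\in I_j$}
  \State $s\gets\tilde z[n]-\sum_{t,d}2^t(g_{t,d}\star\hat x_{t-1,d})[n]$
  \State $b\gets$ point of $\{0,\dots,2^D-1\}$ nearest to $s$
  \State Expand $b=\sum_d2^{D-1-d}\,\hat x_{0,d}[n]$ in binary
  \State $\rho[n]\gets s-b$
 \EndFor
 \For{$1\leq t\leq T$, all $d$, and $n\in I_{j-2t-1}$, $n\geq0$}
  \State $s\gets\hat x_{t-1,d}[n]+2^{-t}(\check g_{t,d}\star\rho)[n]$
  \State $\hat x_{t,d}[n]\gets$ point of $\{0,1\}$ nearest to $s$
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Every quantity is available when it is needed. In round $j$, the algorithm reads $\hat x_{t-1,d}$ only on $I_{j-2t-1}\cup I_{j-2t}$, and these entries were computed by round $j-1$. The second inner loop reads $\rho$ only on $I_{j-1}\cup I_j$.

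\begin{lem}\label{lem:reduce}
There are absolute constants $c_1,C_3>0$ such that the following holds. If the noise has level $\nu$, where
\[
1\leq\nu\leq c_1D^{-5}\sqrt N,
\]
then for every spike train and every $d$,
\[
\nw{x_d-\hat x_{T,d}}\leq C_3D\,\nu\,2^{-D}.
\]
\end{lem}
\begin{proof}
For small enough $c_1$, the hypothesis and \eqref{eqn:TS} give $16\sigma^2<S$. Define the errors $e_{t,d}=x_d-\hat x_{t,d}$, and put
\[
v=\sum_d2^{D-1-d}e_{0,d},\qquad
p=\sum_{t=1}^T\sum_d2^tg_{t,d}\star e_{t-1,d}.
\]
By Lemma~\ref{lem:eq}, the number rounded in the first inner loop is $\sum_d2^{D-1-d}x_d[n]+p[n]+\tilde w[n]$. Hence $\rho=v+p+\tilde w$ at times $n\geq0$. The number rounded in the second inner loop is $x_d[n]+2^{-t}\xi_{t,d}[n]$, where
\begin{align}
\xi_{t,d}={}&\check g_{t,d}\star(\tilde w+v)+2^t(\check g_{t,d}\star g_{t,d}-\delta)\star e_{t-1,d}\notag\\
&+\sum_{(t',d')\neq(t,d)}2^{t'}\check g_{t,d}\star g_{t',d'}\star e_{t'-1,d'}. \label{eqn:xi}
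\end{align}
Rounding to a set that contains the true value at most doubles the error. Therefore, for $n\geq0$ and $t\geq1$,
\begin{equation}
|v[n]|\leq2|p[n]+\tilde w[n]|,\quad 2^t|e_{t,d}[n]|\leq2|\xi_{t,d}[n]|. \label{eqn:round}
\end{equation}
Uniqueness of binary expansions also gives $|e_{0,d}[n]|\leq|v[n]|$.

At any moment of the algorithm, let $\bar v$ and $\bar e_{t,d}$ denote $v$ and $e_{t,d}$ with all undecided entries replaced by zero. We prove by induction on the number of rounding steps that
\begin{equation}
\nw{\bar v}\leq4\sigma,\qquad2^t\nw{\bar e_{t,d}}\leq4\sigma\quad(0\leq t\leq T). \label{eqn:inv}
\end{equation}
Initially all these sequences vanish. Suppose \eqref{eqn:inv} holds before some step. The barred sequences are integer valued and $16\sigma^2<S$, so they are locally $S$-sparse. Form $\bar p$ and $\bar\xi_{t,d}$ from them by the formulas above. Since $2^t\nw{\bar e_{t-1,d}}\leq8\sigma$, Lemmas~\ref{lem:sig}(ii) and~\ref{lem:eq} give
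\begin{align*}
\ns{\bar p+\tilde w}&\leq\sigma+8TD\mu\sigma\leq2\sigma,\\
\ns{\bar\xi_{t,d}}&\leq\sigma+4\mu\sigma+8TD\mu\sigma\leq2\sigma.
\end{align*}

Each decision uses only earlier decisions. Hence, at every entry decided so far and at the new entry, \eqref{eqn:round} holds with $\bar p$ and $\bar\xi_{t,d}$ on the right. After the step, we therefore have $\ns{\bar v}\leq4\sigma$ and $2^t\ns{\bar e_{t,d}}\leq4\sigma$ for $0\leq t\leq T$. An integer sequence $u$ with $\ns u^2<S$ cannot have $S$ nonzero entries in a window, so it satisfies $\nw u=\ns u$. This proves \eqref{eqn:inv} after the step.

Every entry is eventually decided. Thus $\nw{e_{T,d}}\leq4\sigma2^{-T}$, and \eqref{eqn:TS} gives the claim with $C_3=32C_1C_2$.
\end{proof}

The bound in Lemma~\ref{lem:reduce} does not depend on the length of the recording, so errors do not accumulate. When the bound is below $1$, there are no errors at all.

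\begin{thm}\label{thm:lower}
Let $D\geq D_0$ and $r\geq C_4D^{12}$, where $C_4$ is an absolute constant. There is an FIR filter of order at most $r$ for which Algorithm~\ref{alg:dec} recovers every spike train exactly whenever
\[
\nin w\leq c\,\min\{D^{-6}\sqrt r\,2^{-D},\ D^{-1}\}\,\nin h.
\]
Decoding takes $O(D^3)$ arithmetic operations per sample, with a delay of $O(r/D)$ samples.
\end{thm}
\begin{proof}
Use the filter \eqref{eqn:filter} with $N=\min\{\lfloor r/(2D^2)\rfloor,8^D\}$, and let
\[
\nu=\min\{c_1D^{-5}\sqrt N,\ 2^D/(2C_3D)\}.
\]
If $C_4$ and $D_0$ are large, then $\nu\geq1$ and $\nu\geq c\min\{D^{-6}\sqrt r,2^D/D\}$. By \eqref{eqn:peak}, the noise has level $\nu$. Lemma~\ref{lem:reduce} bounds each integer $|x_d[n]-\hat x_{T,d}[n]|$ by $1/2$, so all of them vanish.

A round processes $N$ samples with $O(D^2)$ convolutions of length $O(N)$. With the fast Fourier transform, this costs $O(D^2\log N)=O(D^3)$ operations per sample, and equalization costs $O(D)$. The equalizer and the $T$ stages each add a delay of $O(DN)$ samples.
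\end{proof}

\begin{cor}\label{cor:main}
The bounds \eqref{eqn:main} hold for all $r\geq1$ and $D\geq2$.
\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $\Delta\leq1$. Theorem~\ref{thm:lower} gives the lower bound unless $D<D_0$ or $r<C_4D^{12}$. In those cases, the AR(1) filter with $\alpha=1/2$ gives it, after $c$ is decreased.
\end{proof}

The proof of Theorem~\ref{thm:lower} uses only the level of the noise, so it also covers Gaussian noise. Suppose the $w[n]$ are independent $\mathcal N(0,\nu^2/4)$ variables. The bound $\mathbb P(\chi^2_N>4N)\leq\eu^{-N/2}$ then shows that all final decisions made from the first $M$ samples are correct with probability at least $1-M\eu^{-N/2}$.

\subsection{Trade-off between Delay and Robustness}
The decoder of \cite{sarangi2023} outputs each frame immediately, whereas Algorithm~\ref{alg:dec} waits. Such a delay is unavoidable for any filter, rational or not. Suppose a decoder always finds frame $n$ from $z[0],\dots,z[n+\ell-1]$ when $\nin w\leq\eta\nin h$. If two trains first differ in frame $n$, then the difference of these samples involves only the first $\ell D$ taps. Theorem~\ref{thm:upper}, applied to the truncated filter, gives
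\[
\eta\leq2D\sqrt\ell\;2^{-D}.
\]
For $r\leq4^D$, the delay in Theorem~\ref{thm:lower} is therefore also optimal up to a factor polynomial in $D$.

\section{Undersampling without Loss of Noise Margin}
Theorem~\ref{thm:lower} saturates at a margin of order $1/D$. We remove this loss by appending a short $\pm1$ signature of full amplitude to each $h_d$. Two runs of Algorithm~\ref{alg:dec} leave only polynomially many errors per window, and one correlation with the short signatures removes them.

\begin{thm}\label{thm:free}
For $D\geq D_0$, there is an FIR filter $h'$ of order at most $D^{41}4^D$ for which every spike train can be recovered exactly, with $O(D^3)$ operations per sample, whenever
\[
\nin w\leq\tfrac12\big(1-\tfrac1D\big)\nin{h'}.
\]
In particular, $\Delta(h',D)\geq1-1/D$.
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

Observing every $x[i]$ directly, with no filter and no downsampling, tolerates noise up to half the spike amplitude. Theorem~\ref{thm:free} gives asymptotically the same tolerance from one sample per $D$ grid points. By Theorem~\ref{thm:upper}, even a margin of $1/2$ requires $r+1\geq4^D/(64D)$. The base $4$ is therefore sharp. It agrees with the base for unstructured weighing designs, although Lemma~\ref{lem:fail}(i) excludes their time-invariant counterparts.

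\section{Conclusion}
We determined the best worst-case noise margin for binary super-resolution at every filter order, up to a factor polynomial in the undersampling factor. Memory can replace measurement precision, at the rate of half a bit per doubling of the order. An FIR filter with a fast decoder attains this rate, while smooth rise-and-decay kernels gain almost nothing.

The positive results concern systems in which the filter can be designed. They are asymptotic: the constants are large, and we have not optimized the powers of $D$. We have also not shown that all-pole filters alone attain \eqref{eqn:main}. Closing the polynomial gap and finding deterministic signatures are natural next steps.

\section*{Appendix A: Proof of Theorem \ref{thm:upper}}
\begin{proof}
Normalize $\nin h=1$ and assume $\Delta:=\Delta(h,D)>0$. For a real, causal, finitely supported $a$ with $a[0]=1$, let
\[
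E(a)=\frac14\sum_d\Vert a\star h_d\Vert_2^2+\frac{\Delta^2}{12}\Vert a\Vert_2^2.
\]
We first show, by an entropy form of the counting argument in \cite{erdos1963}, that
\begin{equation}
4^D\Delta^2\leq2\pi\eu\,E(a). \label{eqn:ent}
\end{equation}

Choose $M_0$ with $\sum_{i\geq M_0D}|h[i]|<\Delta$. Fill frames $0,\dots,M-1$ with independent uniform bits, leave the other frames empty, and put $M'=M+M_0$. By the choice of $M_0$, any two such trains are separated by at least $\Delta$ in one of the first $M'$ samples. Add independent noise $u[n]$, uniform on $(-\Delta/2,\Delta/2)$, to these samples. The result is uniform on $2^{MD}$ disjoint cubes, so its differential entropy is $MD\ln2+M'\ln\Delta$.

Convolution with $a$ acts on the first $M'$ samples as a unit lower triangular matrix, and so it preserves this entropy. Each entry of $a\star(y+u)$ has variance at most $E(a)$. By subadditivity and the Gaussian bound on entropy,
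\[
MD\ln2+M'\ln\Delta\leq\tfrac{M'}2\ln\big(2\pi\eu\,E(a)\big).
\]
Letting $M\to\infty$ proves \eqref{eqn:ent}.

\textbf{Variation.} Take $a(\zeta)=1-\zeta$. Then
\[
\sum_d\Vert a\star h_d\Vert_2^2=\sum_i(h[i]-h[i-D])^2\leq2DV(h).
\]
Thus \eqref{eqn:ent} gives $(4^D-\pi\eu/3)\Delta^2\leq\pi\eu DV(h)$. Since $\pi\eu/3<4\leq4^D/4$ and $\pi\eu<12$, the first bound follows.

\textbf{Order.} Write the denominator of $h$ as $\prod_{j=1}^r(1-\lambda_j\zeta)$ with $|\lambda_j|<1$, and set $Q(\zeta)=\prod_{j=1}^r(1-\lambda_j^D\zeta)$. Then
\[
h(\zeta)Q(\zeta^D)=\sum_d\zeta^dh_d(\zeta^D)Q(\zeta^D)
\]
is a polynomial of degree at most $rD$. Hence each $h_d(\zeta)Q(\zeta)$ is a polynomial of degree at most $r$. Define
\[
W(\zeta)=\frac14\sum_d|h_d(\zeta)|^2+\frac{\Delta^2}{12},
\]
and let $m(R)$ be the mean of $\ln W$ on the circle $|\zeta|=R\leq1$. The quantity $E(a)$ is the mean of $|a|^2W$ on the unit circle. Szeg\H{o}'s theorem \cite{grenander1958} states that its infimum over polynomials with $a(0)=1$ is $\eu^{m(1)}$. Real polynomials suffice because $W(\bar\zeta)=W(\zeta)$.

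We compare $m(1)$ with $m(R)$ by a dilation, a device familiar from bounds on inverse matrices \cite{nikolski2006}. We have $W|Q|^2=\sum_j|P_j|^2$ for polynomials $P_j$ of degree at most $r$. The mean of $\ln|Q|$ is zero on every circle of radius $R\leq1$. The function $\ln\sum_j|\zeta^rP_j(1/\zeta)|^2$ is subharmonic, so its mean on $|\zeta|=1$ is at most its mean on $|\zeta|=1/R$. This says that
\[
m(1)\leq m(R)+2r\ln(1/R).
\]
By Jensen's inequality and Parseval's identity,
\[
\eu^{m(R)}\leq\frac D{4(1-R^2)}+\frac{\Delta^2}{12}.
\]
Take $R^2=r/(r+1)$, so that $R^{-2r}\leq\eu$. Then \eqref{eqn:ent} gives
\[
\big(4^D-\pi\eu^2/6\big)\Delta^2\leq\tfrac12\pi\eu^2D(r+1).
\]
Since $\pi\eu^2<24$ and $4^D-4\geq\frac34\,4^D$, the second bound follows.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:sig}}
\begin{proof}
The statements are unaffected by delaying the signatures, so we take each of them to be supported on $[0,N)$. Let $g$ denote one such signature. We bound moments of order $D$, and use $\ln N\leq3D$ throughout.

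By Bernstein's inequality for polynomials, $\nt g$ is at most twice the maximum of $|g(\zeta)|$ over the $8N^{\text{th}}$ roots of unity. Each of these values, and each of the $2N-1$ entries of $f\star g$, is a Rademacher sum whose coefficients have $\ell_2$ norm at most $1$. Hoeffding's inequality and a union bound give
\begin{equation}
\big\Vert\,\nt g\big\Vert_{L^D}+\big\Vert\,\nin{f\star g}\big\Vert_{L^D}\leq C\sqrt D. \label{eqn:sup}
\end{equation}

Let $\Sigma$ be the set of sequences supported in $[-N,2N)$ with at most $S$ nonzero entries and $\ell_2$ norm at most $1$. Define
\[
[a]=\sup_{u,v\in\Sigma}|\langle a\star u,v\rangle|.
\]
Every kernel $a$ in (ii) is supported in $(-N,N)$. On $[0,N)$, the sequence $a\star u$ therefore depends only on the three windows of $u$ that make up $[-N,2N)$. By shift invariance,
\begin{equation}
\ns{a\star u}\leq3\,[a]\,\nw u \label{eqn:local}
\end{equation}
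for every locally $S$-sparse $u$.

We claim that for every fixed, finitely supported $a$,
\begin{equation}
\big\Vert\,[a\star g]\,\big\Vert_{L^D}\leq C\nt a\,D^2\sqrt{S/N}. \label{eqn:chain}
\end{equation}
Let $|u|_*$ be the maximum of $|u(\zeta)|$ over the $6N^{\text{th}}$ roots of unity. Parseval's identity on $\mathbb Z_{6N}$ gives, for $u,v,u',v'\in\Sigma$,
\[
\Vert\check u\star v-\check u'\star v'\Vert_2\leq|u-u'|_*+|v-v'|_*.
\]
Hence the process $X_{u,v}=\langle a\star g\star u,v\rangle=\langle g,\check a\star\check u\star v\rangle$ has subgaussian increments for the metric
\[
N^{-1/2}\nt a\,\big(|u-u'|_*+|v-v'|_*\big).
\]
It vanishes at $u=v=0$. For such a process, Dudley's inequality \cite[Theorem 8.1.6]{vershynin2018} bounds the $L^D$ norm of $\sup|X_{u,v}|$ by a constant times the sum of the entropy integral and $\sqrt D$ times the diameter.

We estimate the covering numbers $\mathcal N(\epsilon)$ of $(\Sigma,|\cdot|_*)$ as in \cite{rudelson2008,krahmer2014}. Every $u\in\Sigma$ has $|u|_*\leq\Vert u\Vert_1\leq\sqrt S$. Thus $u$ is the mean of a random sequence that is either zero or $\pm\sqrt S$ times an impulse in $[-N,2N)$. By Hoeffding's inequality, the average of $q$ independent copies lies within $C\sqrt{S\ln N/q}$ of $u$ with positive probability. There are at most $(6N+1)^q$ such averages, so
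\[
\ln\mathcal N(\epsilon)\leq CS\ln^2N/\epsilon^2\quad\text{for }\epsilon\leq2\sqrt S.
\]
A volume bound on each support gives
\[
\ln\mathcal N(\epsilon)\leq S\ln\big(3N(1+2\sqrt S/\epsilon)\big).
\]
Using the second bound for $\epsilon\leq1$ and the first for $\epsilon>1$,
\[
\int_0^{2\sqrt S}\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon\leq C\sqrt S\ln^2N\leq C\sqrt S\,D^2.
\]
Passing from $\Sigma$ to $\Sigma\times\Sigma$ changes only the constant. This proves \eqref{eqn:chain}.

Taking $a=\delta$ in \eqref{eqn:chain} bounds $[g]=[\check g]$. If $g'$ is an independent signature, then conditioning on $g'$ and using \eqref{eqn:sup} gives
\[
\big\Vert\,[\check g'\star g]\,\big\Vert_{L^D}\leq CD^{5/2}\sqrt{S/N}.
\]
Finally, since $\Vert g\Vert_2=1$, the quantity $\langle(\check g\star g-\delta)\star u,v\rangle$ is the off-diagonal part of the quadratic form $g\mapsto\langle\check g\star g\star u,v\rangle$. The decoupling inequality \cite[Theorem 2.4]{krahmer2014} states that for any family of matrices $B$,
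\begin{align*}
&\Big\Vert\sup_B\Big|\sum_{i\neq j}B_{ij}\,g[i]g[j]\Big|\Big\Vert_{L^D}\\
&\qquad\leq4\,\Big\Vert\sup_B\Big|\sum_{i,j}B_{ij}\,g'[i]g[j]\Big|\Big\Vert_{L^D}.
\end{align*}
Hence the $L^D$ norm of $[\check g\star g-\delta]$ is at most four times that of $[\check g'\star g]$.

There are at most $4D^4$ quantities to control. By Markov's inequality, each exceeds $64$ times its $L^D$ norm with probability at most $64^{-D}$. Since $4D^464^{-D}\leq1/2$, a union bound and \eqref{eqn:local} complete the proof.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{lem:eq}}
\begin{proof}
If $a$ is supported on $jN$ consecutive integers, then a window of $a\star u$ depends on at most $j+1$ windows of $u$. Therefore
\begin{equation}
\nw{a\star u}\leq\sqrt{j+1}\;\nt a\nw u. \label{eqn:conv}
\end{equation}
Let $q=\delta-\check f\star f/(C_0^2N)$. By \eqref{eqn:flat}, $\nt q\leq\theta:=1-c_0^2/C_0^2<1$. Write $q^{\star j}$ for the $j$-fold convolution, and define
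\[
f^\dagger=\frac1{C_0^2N}\,\check f\star\sum_{j=0}^{J-1}q^{\star j}.
\]
Then $f^\dagger\star f=\delta-q^{\star J}$. With $\tilde y=\sum_dk_d\star x_d$, we have $z=f\star\tilde y+w$, and so
\[
\tilde w=f^\dagger\star w-q^{\star J}\star\tilde y.
\]
By \eqref{eqn:conv},
\[
\nw{f^\dagger\star w}\leq\frac{\nw w}{C_0\sqrt N}\sum_{j\geq0}\sqrt{2j+2}\;\theta^j\leq C\nu.
\]
Also $\nw{\tilde y}\leq\sqrt N\sum_d\Vert k_d\Vert_1\leq2^{CD}$, because $N\leq8^D$. Taking $J$ to be a large constant multiple of $D$ gives
\[
\nw{q^{\star J}\star\tilde y}\leq\sqrt{2J+1}\;\theta^J2^{CD}\leq1\leq\nu.
\]
Thus $\nw{\tilde w}\leq C\nu$. By \eqref{eqn:conv} and Lemma~\ref{lem:sig}(i), it follows that $\nw{\check g_{t,d}\star\tilde w}\leq C\sqrt D\,\nu$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm:free}}
\begin{proof}
Put $P=2^D$, $m=D^{12}$ and $N=D^{38}4^D$. Then $N\leq8^D$ for large $D$. Let $h$ be the filter \eqref{eqn:filter}. Lemma~\ref{lem:reduce} applies to all levels $1\leq\nu\leq c_1D^{14}P$.

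Let the sequences $\beta_d$ have independent uniform $\pm1$ entries on $\{2DN,\dots,2DN+m-1\}$ and vanish elsewhere. Define
\[
h'_d=h_d+P\beta_d.
\]
The two terms have disjoint supports, so $\nin{h'}=P$ by \eqref{eqn:peak}. The order of $h'$ is less than $D(2DN+m)\leq D^{41}4^D$.

\textbf{Choice of signs.} Let
\[
\gamma_{d,d'}=\frac1{Pm}\,\check\beta_d\star h'_{d'}-\mathbf 1_{\{d=d'\}}\,\delta.
\]
Each $\gamma_{d,d'}$ is supported on $3DN$ consecutive integers, and $\gamma_{d,d}[0]=0$. Every other entry has the form
\[
\gamma_{d,d'}[\tau]=\frac1m\sum_i\beta_d[i]\,\frac{h'_{d'}[i+\tau]}P.
\]
Condition on all the sign sequences other than $\beta_d$. Reveal the $\beta_d[i]$ in increasing order of $i$ if $\tau\leq0$, and in decreasing order otherwise. The sum is then a martingale with $m$ increments, each at most $1/m$ in size. By Azuma's inequality, its modulus exceeds $3\sqrt{D/m}$ with probability at most $2\eu^{-9D/2}$. There are at most $3D^3N\leq\eu^{3D}$ entries. We may therefore fix the signs so that
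\begin{equation}
\nin{\gamma_{d,d'}}\leq3D^{-11/2}\quad\text{for all }d,d'. \label{eqn:gamma}
\end{equation}

\textbf{First pass.} Regard $z$ as the output of $h$ with noise $w+P\sum_d\beta_d\star x_d$. This noise has level $2D^{13}P$. By Lemma~\ref{lem:reduce}, equalization followed by Algorithm~\ref{alg:dec} returns estimates $x'_d$ with $\nw{x_d-x'_d}\leq2C_3D^{14}$.

\textbf{Second pass.} Run the same decoder on $z-P\sum_d\beta_d\star x'_d$. The noise is now $w+P\sum_d\beta_d\star(x_d-x'_d)$. Since $\Vert\beta_d\Vert_1=m$, its window norm is at most
\[
\tfrac12P\sqrt N+2C_3PD^{27}\leq P\sqrt N.
\]
Lemma~\ref{lem:reduce} with $\nu=P$ gives estimates $x''_d$ whose errors $e_d=x_d-x''_d$ satisfy $\nw{e_d}\leq C_3D$. Each $e_d$ thus has at most $C_3^2D^2$ nonzero entries per window.

\textbf{Final correlation.} Form the residual
\[
\rho'=z-\sum_{d'}h'_{d'}\star x''_{d'}=w+\sum_{d'}h'_{d'}\star e_{d'}.
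\]
By the definition of $\gamma_{d,d'}$,
\[
x''_d+\frac{\check\beta_d\star\rho'}{Pm}
=x_d+\frac{\check\beta_d\star w}{Pm}+\sum_{d'}\gamma_{d,d'}\star e_{d'}.
\]
The entries of the noise term are at most $\nin w/P\leq\frac12-\frac1{2D}$ in modulus. Each entry of the last sum has at most $D\cdot3D\cdot C_3^2D^2$ nonzero terms. By \eqref{eqn:gamma}, its modulus is at most $9C_3^2D^{-3/2}$, which is less than $1/(2D)$ for large $D$. Rounding the left side therefore returns $x_d$.

The procedure consists of two runs of the earlier decoder and $O(D)$ further convolutions of length $O(DN)$. It costs $O(D^3)$ operations per sample.
\end{proof}

\end{document}
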